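# Conditioning Makes Equivalence Undecidable in Probabilistic Programs without Guards or Arithmetic Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Goharshady, Novotný and Žikelić refute equivalence of probabilistic programs with conditioning by synthesizing polynomial witnesses of a user-supplied degree. We ask whether a sufficient degree can be computed from the programs. We study programs that only branch with constant probabilities, resample variables from a Beta prior, apply affine scores with values in $[0,1]$, and return one bit. All constants are rational, and loops terminate almost surely. Every non-equivalent pair of such programs has a polynomial witness. Nevertheless, for every such prior and every non-constant such score, equivalence to a fair coin is $\Pi^0_1$-complete with two real variables, and the least witness degree has no computable bound. Our programs simulate counter automata and need degree $\Theta(t)$, where $t$ is the length of a shortest accepting path. With one variable and prior $\mathrm{Beta}(\alpha,\beta)$, equivalence is decidable if $\alpha+\beta$ is an integer and $\alpha$ is not. Assuming Schanuel's conjecture, it is also decidable if $\alpha$ and $\beta$ are integers.

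## 1 Introduction

*Probabilistic programs.* A probabilistic program (PP) can draw random values, so it defines a distribution over its outputs. Two PPs are *equivalent* if these distributions coincide. A proof of non-equivalence can expose a faulty sampler or an unsound program transformation.

*Conditioning.* In Bayesian modelling, a PP draws parameters from a prior and uses **score** statements to multiply the weight of a run by a likelihood. The basic example is a coin of unknown bias $x$. The program draws $x$ from a Beta distribution, and $\mathbf{score}(x)$ records that the coin has shown heads.

*Refuting equivalence.* Chatterjee, Goharshady, Novotný and Žikelić [1] give an automated method for refuting equivalence of such programs. They first remove conditioning by *weighted restarting*. They then search, as in [2], for a *witness*: a function on outputs, together with a supermartingale and a submartingale that separate its two expected values. Their proof rule is complete when these may be arbitrary Borel functions. Their algorithm searches among polynomials of a given degree $D$, and its semi-completeness guarantee assumes that a witness of this degree exists.

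They note that no algorithm is sound and complete for their whole language, because program equivalence is undecidable. That argument rests on guards and arithmetic and says nothing about conditioning. The method might still be a decision procedure, with $D$ computed from the input, for programs that merely draw parameters and score them.

**Our contributions.** We show that it is not. We consider *sample-score programs*, which branch with constant probabilities, resample real variables from a Beta prior, apply affine scores with values in $[0,1]$, and return one bit. All constants are rational, and termination is almost sure. Without scores, the output is determined by a finite Markov chain and equivalence is decidable in polynomial time. With scores, we prove the following.

1. *Polynomial witnesses are complete.* Every non-equivalent pair of sample-score programs has a polynomial witness (Theorem 1).
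2. *Undecidability with two variables.* Fix any such prior and any single non-constant score. Equivalence to a fair coin is then $\Pi^0_1$-complete for programs with two real variables (Theorem 3). This covers the uniform prior with $\mathbf{score}(x)$, and arbitrarily weak conditioning such as $\mathbf{score}(1-\varepsilon x)$.
3. *A tight degree bound.* The reduction turns a counter automaton into a program with linearly many locations. If a shortest accepting path has length $t$, the least witness degree is $\Theta(t)$. The lower bound holds for all supporting invariants and all weight bounds used in restarting. Hence no computable function of the program size bounds the degree (Theorem 4).
4. *Decidability with one variable.* For the prior $\mathrm{Beta}(\alpha,\beta)$ with $\alpha+\beta\in\mathbb N$ and $\alpha\notin\mathbb N$, the one-variable problem is decidable, so the threshold of two variables is exact. For integer $\alpha,\beta$ the same holds under Schanuel's conjecture (Theorem 5).

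The hard programs have unbounded loops, so they lie outside the bounded-time class for which [1] streamlines its algorithm. Their bias is $2^{-\Theta(t)}$. A small bias is unavoidable, since output probabilities can be approximated to any precision.

The difficulty is that a variable which is only ever resampled cannot hold a counter in its value. We keep the counter in a signed *density* of the variable. For the uniform prior, let $z$ be a complex polynomial that runs from $z(0)=1$ to $z(1)=-1$ above the origin. For integers $m$,

$$\int_0^1 \operatorname{Im}\big(z(x)^{m-1}z'(x)\big)\,dx=\begin{cases}\pi & m=0,\\ 0& m\ne0.\end{cases}$$

Scores multiply the density by $z$, a loop of scores divides it by $z$, and resampling takes the integral. These operations increment $m$, decrement it, and test it for zero.

*Related work.* Hardness results for general PPs [3] simulate ordinary computation through guards and assignments. Closer to our setting, Müllner, Moosbrugger and Kovács [4] show that strongest moment invariants are uncomputable for guarded affine loops and Skolem-hard for unguarded polynomial loops. Our programs have neither guards nor arithmetic updates. Ackerman, Freer and Roy [5] construct noncomputable conditional distributions, whereas all our posteriors are computable.

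On the positive side, generating functions decide equivalence to loop-free specifications for classes of discrete programs, also with conditioning [6,7]. They also give a sound method for comparing two loops [8]. Staton et al. [9] completely axiomatize loop-free Beta-Bernoulli programs, and Corollary 1 shows that no effective complete axiomatization covers loops. The witness method has recently been extended to differential privacy [10], again with a guarantee for sufficiently large degree. We know of no earlier undecidability result for sample-score programs.

Several ingredients are classical. Detecting the return of a walk to zero by a Fourier integral goes back at least to Pólya [11]. Turakainen [12] converts signed weights into probabilities. Mossel and Peres [13] relate finite automata with a coin of unknown bias to rational functions. Boiret, Piórkowski and Schmude [14] simulate counters by polynomials using substitution, which is not available here. Our use of Schanuel's conjecture follows Richardson [15].

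## 2 Preliminaries

Fix rationals $\alpha,\beta>0$. The prior $\delta=\mathrm{Beta}(\alpha,\beta)$ has density $x^{\alpha-1}(1-x)^{\beta-1}/\mathrm B(\alpha,\beta)$ on $(0,1)$. A *likelihood* is an affine function $e:[0,1]\to[0,1]$ with rational coefficients that is not identically zero.

*Syntax.* A *sample-score program (SSP) with $d$ variables* has real variables $x_1,\dots,x_d$, initially $1/2$, and an output bit $b$, initially $0$. It has finitely many locations, including an initial location $\ell_{in}$. Each location holds one of these instructions:

- **if prob**$(r)$ **go-to** $\ell'$ **else go-to** $\ell''$, for a rational constant $r\in(0,1)$;
- $x_k:=\mathbf{sample}(\delta)$; **go-to** $\ell'$;
- $\mathbf{score}(e(x_k))$; **go-to** $\ell'$, for a likelihood $e$;
- **return** $a$, for $a\in\{0,1\}$, which sets $b:=a$ and terminates.

A return instruction must be reachable from every location of the control graph. SSPs form a fragment of the language of [1].

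*Semantics.* The locations visited by a run form a finite Markov chain. Hence the number $T$ of executed instructions has exponential tails. The *cumulative weight* $W$ is the product of the executed scores. It lies in $[0,1]$ and is almost surely positive. For an SSP $P$, put

$$Z(P)=\mathbb E[W],\qquad \mu(P)=\mathbb E[Wb]/Z(P).$$

Two SSPs are *equivalent* if they have the same $\mu$. The moments of $\delta$ are rational, so truncating the runs computes $Z(P)$ and $\mu(P)$ to any precision. In particular, non-equivalence is recursively enumerable.

*Example 1 (Running example).* The program $\mathit{Coin}$ returns a fair bit. For $a\in\{0,1\}$, let $G_a$ be the program

$$x_1:=\mathbf{sample}(\delta);\qquad \ell_a:\ \mathbf{while\ prob}(1/2)\ \{\mathbf{score}(e(x_1))\};\qquad \mathbf{return}\ a.$$

Given $x_1=x$, its expected weight is

$$h(x)=\sum_{n\ge0}2^{-n-1}e(x)^n=\frac1{2-e(x)}.$$

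A fair choice between $G_0$ and $G_1$ is equivalent to $\mathit{Coin}$.

*Weighted restarting [1].* Let $M$ be an upper bound on the cumulative weights of $P$. The conditioning-free program $P_{res}$ keeps $W$ in a variable, initially $1$, and replaces $\mathbf{score}(e(x_k))$ by $W:=W\cdot e(x_k)$. A return instruction now sets $b$ and moves to a location $\ell_{res}$. From there, the run moves to the terminal location $\ell_{out}$ with probability $W/M$. Otherwise it goes back to the initial state $s_{in}$ and begins a new *pass*.

By [1, Theorem 1], $P_{res}$ terminates almost surely and outputs $1$ with probability $\mu(P)$. As in the examples of [1], a probabilistic branch is a single transition.

## 3 Refutation Degree Problem

A *state* is a location together with a valuation. An *invariant* is any set of states that contains all reachable ones. We recall the proof rule of [1, Theorem 2].

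**Definition 1 (Polynomial witness).** A *witness of degree $D$* for $(P^1,P^2)$ is a triple $(f,U,L)$. Here $f$ is a polynomial in $b$, while $U$ and $L$ assign a polynomial to each location of $P^1_{res}$ and $P^2_{res}$, respectively. All have total degree at most $D$. On some invariants of the two programs, they satisfy:

1. $U$ and $L$ vanish at $\ell_{out}$.
2. In each step, $U+f$ does not increase in expectation and $L+f$ does not decrease in expectation.
3. The initial value of $U+f$ is smaller than the initial value of $L+f$.

All variables stay in $[0,1]$, so the optional stopping condition (C2) of [1] holds automatically. The order of the programs is immaterial, since $(-f,-L,-U)$ is a witness for $(P^2,P^1)$.

The *refutation degree* $\deg(P^1,P^2)$ is the least degree of a witness, over all choices of invariants and weight bounds.

**Problem.** Is the refutation degree of non-equivalent SSPs bounded by a computable function of the length of their descriptions?

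The degree is at least finite.

**Theorem 1 (Completeness of polynomial witnesses, proof in Appendix A).** *Let $P^1,P^2$ be SSPs with $\Delta=|\mu(P^1)-\mu(P^2)|>0$. Suppose that $n\ge1$ satisfies $\mathbb P[T>n]\le Z(P^k)\Delta/3$ in $P^k$, for $k=1,2$. Then there is a witness of degree $n+1$, with $M=1$ and the invariant that all variables lie in $[0,1]$.*

*Moreover, each slack in condition 2 is a non-negative combination of products of at most $n+2$ factors of the forms $x_k$, $1-x_k$, $W$ and $1-W$.*

The last sentence says that the witness has the Handelman form for which the linear program of [1] searches.

## 4 Simulating Counters by Conditioning

Throughout Sections 4 and 5, fix the prior $\delta$ and one non-constant likelihood $e$. All constants may depend on $\delta$ and $e$, and on nothing else.

### 4.1 Counter Automata

Our simulation can assert that a counter is zero, but it has no test for being non-zero. We therefore use the following model.

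A *counter automaton* $\mathcal A$ is a finite directed graph of out-degree at most two. It has a start node and a different final node without outgoing edges. Each edge is labelled $\mathit{skip}$, $\mathit{inc}_k$, $\mathit{dec}_k$ or $\mathit{zero}_k$, with $k\in\{1,2\}$. The two counters range over $\mathbb Z$ and start at $0$.

A path is *valid* if counter $k$ is $0$ at each $\mathit{zero}_k$ edge. It is *accepting* if it is valid, leads from the start node to the final node, and ends with both counters $0$.

**Lemma 1.** *The existence of an accepting path is $\Sigma^0_1$-complete.*

*Proof.* Membership is clear. For hardness we use Minsky's prime encoding [16] of a register machine started with empty registers. Between instructions, counter 1 holds $\prod_j p_j^{r_j}$ and counter 2 holds $0$. Here $p_j$ is the $j$-th prime and $r_j$ is the content of register $j$.

For integers $a,a'\ge1$ and $0\le r<a$, let $\mathit{Move}(a,a',r)$ be the fragment with label sequences

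$$(\mathit{dec}_1^{\,a}\,\mathit{inc}_2^{\,a'})^*\ \mathit{dec}_1^{\,r}\,\mathit{inc}_2^{\,r}\ \mathit{zero}_1\ (\mathit{dec}_2\,\mathit{inc}_1)^*\ \mathit{zero}_2 .$$

From $(n,0)$ with $n\ge1$, it has a valid traversal exactly when $n\equiv r\pmod a$. That traversal ends in $(a'(n-r)/a+r,\,0)$.

So $\mathit{Move}(1,p_j,0)$ increments register $j$, and $\mathit{Move}(p_j,1,0)$ asserts that it is positive and decrements it. A choice among the fragments $\mathit{Move}(p_j,p_j,r)$ with $1\le r<p_j$ asserts that it is empty. Begin with $\mathit{inc}_1$, follow the halting instruction by $\mathit{dec}_1^{\,*}$, and reduce the out-degree with $\mathit{skip}$ edges. There is an accepting path exactly when the machine halts. ∎

### 4.2 A Zero Test from Resampling

Every polynomial, and every entire function, has a unique expansion $q=\sum_n q_n\,e(x)^n$. Put $\|q\|=\sum_n|q_n|$. For a matrix $B$ of such functions, let $\|B\|$ be the largest column sum of the norms of its entries. This norm is submultiplicative. It bounds the $\ell^1$ operator norm of $B(x)$ for every $x\in[0,1]$.

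We index coordinates from $0$ and write $\mathbf u=(1,0,\dots,0)^{\mathsf T}$.

**Theorem 2 (Zero test, proof in Appendix B).** *There are an integer $N$, matrices $A,\tilde A,C\in\mathbb Q[x]^{N\times N}$ and a real $\gamma>0$ with the following properties.*

1. *The matrix $R=I-A\tilde A$ has $\|R\|\le1/4$. Hence $A^{-1}=\tilde A\sum_{n\ge0}R^n$ on $[0,1]$.*
2. *For every $m\in\mathbb Z$,*
$$\int C A^{m-1}\mathbf u\;d\delta=\begin{cases}\gamma\,\mathbf u& m=0,\\ \mathbf 0& m\neq0.\end{cases}$$

*Example 2.* For the Jeffreys prior $\mathrm{Beta}(\frac12,\frac12)$, write $x=(1-\cos\vartheta)/2$, where $\vartheta$ is uniform on $[0,\pi]$. The matrix

$$A=\begin{pmatrix}1-2x&-2x(1-x)\\2&1-2x\end{pmatrix}$$

has determinant $1$, and the top left entry of $A^m$ is $\cos m\vartheta$. So we may take $\tilde A=A^{-1}$, $C=\mathbf u\mathbf u^{\mathsf T}A$ and $\gamma=1$. For general priors our $A$ need not have a polynomial inverse, and the series in $R$ will become a loop.

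### 4.3 Signed Networks

A *network* is a finite directed multigraph with a start node and a final node without outgoing edges. Each edge carries an index $k\in\{1,2\}$ and a matrix $B\in\mathbb Q[x]^{N\times N}$, and may be *marked*. At every node, the norms of the outgoing matrices sum to at most $1/2$.

Edges act on pairs $(F_1,F_2)$ of functions $[0,1]\to\mathbb R^N$. An unmarked edge replaces $F_k$ by $BF_k$. A marked edge replaces $F_k$ by the constant function $\int BF_k\,d\delta$. If a path $w$ from the start node to the final node turns $(\mathbf u,\mathbf u)$ into $(F_1,F_2)$, put

$$\mathit{val}(w)=\int (F_1)_0\,d\delta\cdot\int (F_2)_0\,d\delta .$$

**Lemma 2.** *From a network one can compute an SSP with two variables, using only the likelihood $e$, such that*

$$\mathbb E[W(2b-1)]=\sum_w \mathit{val}(w).$$

*Moreover, $\sum_{|w|\ge n}|\mathit{val}(w)|\le2^{-n}$ for all $n\ge 0$.*

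*Proof.* The program first samples $x_1$ and $x_2$. Its control location then records a node, two indices $j_1,j_2\in\{0,\dots,N-1\}$ and a sign $\sigma$. Initially these are the start node, $0$, $0$ and $+1$.

At a non-final node it performs one *round*. For each outgoing edge $(k,B)$, each row $j$ and each term $c\cdot e^n$ of the entry $B_{j,j_k}$, it does the following with probability $|c|$:

- execute $\mathbf{score}(e(x_k))$ exactly $n$ times;
- resample $x_k$ if the edge is marked;
- set $j_k:=j$, multiply $\sigma$ by the sign of $c$, and follow the edge.

These probabilities sum to at most $1/2$. With the remaining probability the program returns a fair bit. The whole choice is implemented by a chain of binary branches. At the final node, the program returns $(1+\sigma)/2$ if $j_1=j_2=0$, and a fair bit otherwise.

Let $w$ be any path from the start node, and suppose that it turns $(\mathbf u,\mathbf u)$ into $(F_1,F_2)$. We claim that for all bounded measurable $\phi_1,\phi_2$ and all $j,j'$,

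$$\mathbb E\big[\sigma W\phi_1(x_1)\phi_2(x_2);\ \text{the run follows } w,\ (j_1,j_2)=(j,j')\big]=\int\phi_1\,(F_1)_j\,d\delta\int\phi_2\,(F_2)_{j'}\,d\delta,$$

where the quantities on the left are taken just after $w$.

This holds for the empty path. For one more edge, summing over the previous index and over the terms $c\cdot e^n$ multiplies $F_k$ by $B$. Resampling replaces $\phi_k$ by its mean, which on the right amounts to replacing $BF_k$ by its mean. This proves the claim.

Fair bits contribute nothing to $\mathbb E[W(2b-1)]$. By the claim, the runs that follow a path $w$ to the final node contribute $\mathit{val}(w)$. Since $W\le1$, the number $|\mathit{val}(w)|$ is at most the probability of following $w$. These events are disjoint, and a run follows at least $n$ edges with probability at most $2^{-n}$. ∎

## 5 Undecidability and Degree Bounds

**Theorem 3 (Undecidability with two variables).** *Fix a Beta prior with rational parameters and a non-constant likelihood $e$. There is a constant $\kappa>0$ with the following property. From a counter automaton $\mathcal A$ one can compute an SSP $P_{\mathcal A}$ with two variables and $O(|\mathcal A|)$ locations, using only the likelihood $e$, such that:*

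- *if $\mathcal A$ has no accepting path, then $\mu(P_{\mathcal A})=1/2$;*
- *if a shortest accepting path has length $t$, then $\ \kappa^{t+2}/4\le\mu(P_{\mathcal A})-1/2\le2^{-t-2}$.*

*Consequently, equivalence of such SSPs to $\mathit{Coin}$ is $\Pi^0_1$-complete.*

*Proof.* Take the matrices of Theorem 2 and a rational $\eta>0$ with

$$\eta\cdot\max\{1,\|A\|,\|\tilde A\|,\|C\tilde A\|\}\le1/4 .$$

Append two edges $\mathit{zero}_1$, $\mathit{zero}_2$ after the final node of $\mathcal A$, leading to a new final node. Then replace every edge as follows, keeping its index $k$ and using $k=1$ for $\mathit{skip}$.

| Label | Replacement | Total action on $F_k$ |
|---|---|---|
| $\mathit{skip}$ | an edge $\eta I$ | $\eta F_k$ |
| $\mathit{inc}_k$ | an edge $\eta A$ | $\eta AF_k$ |
| $\mathit{dec}_k$ | an edge $\eta I$ to a new node with a self-loop $R$ and an exit edge $\eta\tilde A$ | $\eta^2A^{-1}F_k$ |
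| $\mathit{zero}_k$ | the same, but with a marked exit edge $\eta C\tilde A$ | $\eta^2\int CA^{-1}F_k\,d\delta$ |

Every node has at most two outgoing edges, each of norm at most $1/4$, so this is a network. The last column sums over the number of traversals of the self-loop.

Let $S=\sum_w\mathit{val}(w)$. By Lemma 2 the sum converges absolutely, so we may group its terms by the underlying automaton path. Along a valid automaton path, each $F_k$ is a positive multiple of $A^{m_k}\mathbf u$, where $m_k$ is the value of counter $k$. By Theorem 2, a $\mathit{zero}_k$ edge with $m_k\neq0$ makes $F_k$ vanish.

Hence only accepting paths of $\mathcal A$ contribute to $S$. One of length $t'$ contributes a product of $t'+2$ factors from $\{\eta,\eta^2,\eta^2\gamma\}$. So $S=0$ if there is no accepting path. Otherwise, with $\kappa=\eta^2\min\{1,\gamma\}$,

$$\kappa^{t+2}\le S\le2^{-t-2}.$$

The upper bound follows from Lemma 2, since each network path in a contributing group has at least $t+2$ edges.

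The program $P_{\mathcal A}$ begins with a fair branch. On one side it runs the program of Lemma 2. On the other it makes a fair choice between $G_0$ and $G_1$ from Example 1; this side is included for the degree bound below.

The contributions of $G_0$ and $G_1$ to $\mathbb E[W(2b-1)]$ cancel, so

$$\mu(P_{\mathcal A})-\frac12=\frac{S}{4Z(P_{\mathcal A})}.$$

With probability $1/4$, a run enters $G_0$ or $G_1$ and executes no score. Thus $1/4\le Z(P_{\mathcal A})\le1$, which gives the stated bounds. Hardness follows from Lemma 1, and membership in $\Pi^0_1$ was noted in Section 2. ∎

**Theorem 4 (Tight refutation degree, proof in Appendix C).** *There are constants $c_1,c_2>0$, depending only on $\delta$ and $e$, such that*

$$c_1t\le\deg(P_{\mathcal A},\mathit{Coin})\le c_2t$$

*whenever a shortest accepting path of $\mathcal A$ has length $t$. Hence no computable function of the program size bounds the refutation degree of non-equivalent SSPs with two variables.*

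Richer templates do not remove the obstacle. Consider any sound format of finite refutation certificates that can be checked by an algorithm. By Theorem 3, it either misses some non-equivalent pair $(P_{\mathcal A},\mathit{Coin})$, or its shortest certificates have no computable size bound.

The result also transfers to programs that toss the two coins instead of scoring them.

**Corollary 1.** *Fix a Beta prior with rational parameters. Consider SSPs with two variables in which score instructions are replaced by branches* **if prob**$(x_k)$. *The set of equivalent pairs is not recursively enumerable.*

*Proof.* Take $e(x)=x$. In $P_{\mathcal A}$, replace $\mathbf{score}(x_k)$ by a branch that continues with probability $x_k$ and otherwise returns a fair bit. The expectation of $2b-1$ in the new program equals $\mathbb E[W(2b-1)]$ in $P_{\mathcal A}$. So the new program is equivalent to $\mathit{Coin}$ exactly when $\mathcal A$ has no accepting path. ∎

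## 6 Programs with One Variable

With a single variable, each resampling cuts the run into independent pieces. Equivalence then becomes a polynomial identity between finitely many one-dimensional integrals.

**Theorem 5 (Decidability with one variable, proof in Appendix D).** *Let $\alpha,\beta>0$ be rational with $\alpha+\beta\in\mathbb N$. If $\alpha\in\mathbb N$, assume Schanuel's conjecture. Then equivalence of SSPs with one variable and prior $\mathrm{Beta}(\alpha,\beta)$ is decidable. Moreover, the refutation degree of non-equivalent pairs has a computable bound.*

*Example 3.* The uniform prior does raise questions of transcendence. For $n\ge4$, take a network node with $N=1$, a self-loop $x/n$ and a marked exit edge $1/n$. It contributes the factor

$$\int_0^1\frac{dx}{n-x}=\log\frac n{n-1}.$$

The logarithm of every positive integer is a sum of such numbers. Concatenating nodes multiplies their factors, and an initial branch forms any rational linear combination of products, up to a positive scale. So by Lemma 2, the one-variable problem includes testing whether a rational polynomial in logarithms of positive integers vanishes. We know of no unconditional algorithm for this test.

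## 7 Conclusion

Polynomial witnesses refute every non-equivalence between sample-score programs. Yet with two variables, the degree parameter of [1] cannot be computed from the input, for any rational Beta prior and any non-constant likelihood. For priors such as the Jeffreys prior, two variables are exactly the threshold. The one-variable problem remains open for $\alpha+\beta\notin\mathbb N$, and without Schanuel's conjecture for the uniform prior. It would also be interesting to know which other priors admit the zero test of Theorem 2.

## References

1. Chatterjee, K., Goharshady, E.K., Novotný, P., Žikelić, Đ.: Refuting equivalence in probabilistic programs with conditioning. TACAS (2025). arXiv:2501.06579
2. Chatterjee, K., Goharshady, E.K., Novotný, P., Žikelić, Đ.: Equivalence and similarity refutation for probabilistic programs. PLDI (2024). arXiv:2404.03430
3. Kaminski, B.L., Katoen, J.-P., Matheja, C.: On the hardness of analyzing probabilistic programs. Acta Informatica 56 (2019)
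4. Müllner, J., Moosbrugger, M., Kovács, L.: Strong invariants are hard. POPL (2024). arXiv:2307.10902
5. Ackerman, N.L., Freer, C.E., Roy, D.M.: On the computability of conditional probability. J. ACM 66 (2019)
6. Chen, M., Katoen, J.-P., Klinkenberg, L., Winkler, T.: Does a program yield the right distribution? CAV (2022). arXiv:2205.01449
7. Klinkenberg, L., Blumenthal, C., Chen, M., Haase, D., Katoen, J.-P.: Exact Bayesian inference for loopy probabilistic programs using generating functions. OOPSLA (2024). arXiv:2307.07314
8. Ma, B., Yang, M., Chen, M., Feng, S., Zhou, L., Yin, J.: Probabilistic loop kernels: exact inference and equivalence. arXiv:2612.01773 (2026)
9. Staton, S., Stein, D., Yang, H., Ackerman, N.L., Freer, C.E., Roy, D.M.: The Beta-Bernoulli process and algebraic effects. ICALP (2018)
10. Chatterjee, K., Goharshady, E.K., Žikelić, Đ.: SuperDP: differential privacy refutation via supermartingales. arXiv:2603.26215 (2026)
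11. Pólya, G.: Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. Math. Ann. 84 (1921)
12. Turakainen, P.: Generalized automata and stochastic languages. Proc. AMS 21 (1969)
13. Mossel, E., Peres, Y.: New coins from old: computing with unknown bias. Combinatorica 25 (2005)
14. Boiret, A., Piórkowski, R., Schmude, J.: Reducing transducer equivalence to register automata problems solved by "Hilbert method". FSTTCS (2018). arXiv:1806.04361
15. Richardson, D.: How to recognize zero. J. Symbolic Comput. 24 (1997)
16. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

# Technical Appendix

## A Proof of Theorem 1

By symmetry, assume $\mu(P^1)<\mu(P^2)$. Let $f(b)=b$ and $c=\mu(P^1)+\Delta/3\in(0,1)$.

*Truncated values.* For a family $H=(H_\ell)$ of polynomials in $x_1,\dots,x_d$, indexed by the locations of $P^1$, define

$$(\Phi H)_\ell=\begin{cases}rH_{\ell'}+(1-r)H_{\ell''}&\text{at a branch,}\\ \int H_{\ell'}\,d\delta(x_k)&\text{at a sampling of }x_k,\\ e(x_k)H_{\ell'}&\text{at }\mathbf{score}(e(x_k)),\\ a-c&\text{at }\mathbf{return}\ a.\end{cases}$$

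Put $H^0_\ell=1-c$ and $H^{j+1}=\Phi H^j$. Then $H^j$ has degree at most $j$.

Let $\mathcal K_j$ be the cone of non-negative combinations of products of at most $j$ factors $x_k$ or $1-x_k$. An affine function that is non-negative on $[0,1]$ lies in $\mathcal K_1$. Each $H^0_\ell-H^1_\ell$ equals $0$, $(1-c)(1-e(x_k))$ or $1-a$, so it lies in $\mathcal K_1$.

Convex combination and integration preserve $\mathcal K_j$, and multiplication by a likelihood maps it into $\mathcal K_{j+1}$. By induction,

$$H^n_\ell-(\Phi H^n)_\ell\in\mathcal K_{n+1}.\tag{1}$$

Let $v$ be the value of $H^n_{\ell_{in}}$ at the initial valuation, and let $W_n$ be the weight after $n$ instructions. Then

$$\begin{aligned}v&=\mathbb E[W(b-c);\,T\le n]+(1-c)\,\mathbb E[W_n;\,T>n]\\&\le\mathbb E[W(b-c)]+\mathbb P[T>n]\\&=-Z(P^1)\Delta/3+\mathbb P[T>n]\ \le\ 0 .\end{aligned}$$

The first inequality uses $(1-c)W_n-W(b-c)\le1$.

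*The witness.* On $P^1_{res}$ with $M=1$, define

$$V=\begin{cases}c+WH^n_\ell&\text{at a location }\ell\text{ of }P^1,\\ c+W(b-c)&\text{at }\ell_{res},\\ b&\text{at }\ell_{out}.\end{cases}$$

At a location $\ell$ of $P^1$, the expected one-step decrease of $V$ is $W$ times the polynomial in (1). At $\ell_{res}$ it is

$$c+W(b-c)-Wb-(1-W)(c+v)=(1-W)(-v).$$

Both have the required form. So $U=V-f$ satisfies conditions 1 and 2, and the initial value of $U+f$ is $c+v\le\mu(P^1)+\Delta/3$.

Apply the same construction to $P^2$, with $1-b$ in place of $b$. It gives a supermartingale $V'$ that equals $1-b$ at $\ell_{out}$ and is initially at most $1-\mu(P^2)+\Delta/3$. Put $L=1-V'-f$. The initial value of $L+f$ is at least $\mu(P^2)-\Delta/3$, so condition 3 holds. All degrees are at most $n+1$. ∎

## B Proof of Theorem 2

We build a ring in which the integrals for $m\ne0$ vanish automatically. We then find an invertible element with entire coefficients for which the integral at $m=0$ is positive, and approximate it by polynomials.

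*Step 1: The ring.* Choose an even $N\ge 2$ such that $N\alpha$ and $N\beta$ are integers. Put $\rho(x)=x^\alpha(1-x)^\beta$ on $[0,1]$, so that $g=\rho^N$ is a polynomial.

Consider expressions $y=\sum_{j=0}^{N-1}y_j(x)\theta^j$, multiplied by the rule $\theta^N=-g(x)$. We identify $y$ with its coefficient vector, so the unit element is $\mathbf u$. Let $A_y$ be the matrix of multiplication by $y$.

Let $\omega$ range over the $N$ solutions of $\omega^N=-1$. None is real, and $\sum_\omega\omega^j=0$ for $0<|j|<N$. The map

$$y\mapsto y^{[\omega]}=\sum_j y_j\,\omega^j\rho^j$$

is a ring homomorphism into the complex functions on $[0,1]$, and

$$y_j\,\rho^j=\frac1N\sum_\omega\omega^{-j}y^{[\omega]}.\tag{2}$$

Define

$$\partial y=\sum_j\Big(x(1-x)y_j'+j\big(\alpha(1-x)-\beta x\big)y_j\Big)\theta^j .$$

Then $(\partial y)^{[\omega]}=x(1-x)\,(y^{[\omega]})'$ on $(0,1)$.

Suppose that $y$ has entire coefficients and that $A_y(x)$ is invertible for all $x\in[0,1]$. Then each $y^{[\omega]}$ is absolutely continuous and has no zero on $[0,1]$. For $m\in\mathbb Z$, let

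$$J_m(y)=\int(y^{m-1}\partial y)_1\,d\delta,$$

where the subscript selects the coefficient of $\theta^1$. The density of $\delta$ is $\rho/\big(x(1-x)\mathrm B(\alpha,\beta)\big)$. So (2) gives

$$J_m(y)=\frac1{N\,\mathrm B(\alpha,\beta)}\sum_\omega\omega^{-1}\int_0^1\big(y^{[\omega]}\big)^{m-1}\big(y^{[\omega]}\big)'\,dx.\tag{3}$$

Let $m\neq0$. Since $\rho(0)=\rho(1)=0$, each integral in (3) equals $\big(y_0(1)^m-y_0(0)^m\big)/m$, which does not depend on $\omega$. As $\sum_\omega\omega^{-1}=0$, we obtain

$$J_m(y)=0\qquad\text{for all } m\ne0.\tag{4}$$

*Step 2: An entire unit with $J_0>0$.* Let $c_0,\dots,c_{N-1}$ solve the interpolation problem

$$\sum_jc_j\omega^j=\mathrm i\pi\operatorname{sgn}(\operatorname{Im}\omega)\qquad\text{for all }\omega .$$

Explicitly, $c_j=\frac{\mathrm i\pi}N\sum_\omega\omega^{-j}\operatorname{sgn}(\operatorname{Im}\omega)$. Pairing conjugate roots shows that all $c_j$ are real, that $c_0=0$, and that $c_1=\frac\pi N\sum_\omega|\operatorname{Im}\omega|>0$.

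For $1\le j<N$, let $I_j$ be the distribution function of $\mathrm{Beta}(j\alpha,j\beta)$. For $x\in(0,1)$,

$$\frac{I_j(x)}{\rho(x)^j}=\frac{(1-x)^{-j\beta}}{\mathrm B(j\alpha,j\beta)}\int_0^1s^{j\alpha-1}(1-xs)^{j\beta-1}\,ds .$$

The right side is holomorphic on $\Omega_0=\mathbb C\setminus[1,\infty)$. By the symmetry $x\mapsto1-x$, the function $(I_j-1)/\rho^j$ extends holomorphically to $\Omega_1=\mathbb C\setminus(-\infty,0]$. Put

$$\varphi=\sum_{j=1}^{N-1}c_j\frac{I_j}{\rho^j}\,\theta^j\quad\text{on }\Omega_0,\qquad\psi=\sum_{j=1}^{N-1}c_j\frac{I_j-1}{\rho^j}\,\theta^j\quad\text{on }\Omega_1 .$$

The elements $\exp\varphi=\exp(A_\varphi)\mathbf u$ and $\exp\psi=\exp(A_\psi)\mathbf u$ have holomorphic coefficients on these domains. On $(0,1)$,

$$\varphi^{[\omega]}-\psi^{[\omega]}=\sum_jc_j\omega^j=\pm\mathrm i\pi\qquad\text{for every }\omega.$$

By (2), $\exp\varphi=-\exp\psi$ on $(0,1)$. By the identity theorem, this holds on the connected set $\Omega_0\cap\Omega_1$.

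Since $\Omega_0\cup\Omega_1=\mathbb C$, the two sides glue to an element $y$ with entire coefficients. In the same way, $\exp(-\varphi)$ and $-\exp(-\psi)$ glue to an entire inverse of $y$. The coefficients of both are real on $(0,1)$, hence on $\mathbb R$.

On $(0,1)$ we have $(y^{[\omega]})'/y^{[\omega]}=\sum_jc_j\omega^jI_j'$, and each $I_j'$ integrates to $1$. So (3) gives

$$J_0(y)=c_1/\mathrm B(\alpha,\beta)>0 .$$

*Step 3: Polynomial approximation.* Expand the coefficients of $y$ and $y^{-1}$ in powers of $e$. Truncate these series and round them to rational coefficients, obtaining elements $z$ and $\tilde z$. The functions are entire, so we can make $z\to y$, $\partial z\to\partial y$ and $\tilde z\to y^{-1}$ coefficientwise in the norm $\|\cdot\|$.

Then $\|I-A_zA_{\tilde z}\|\to0$, and $z^{-1}\partial z\to y^{-1}\partial y$ uniformly on $[0,1]$. Fix $z,\tilde z$ with $\|I-A_zA_{\tilde z}\|\le1/4$ and $J_0(z)>0$.

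Set $A=A_z$, $\tilde A=A_{\tilde z}$ and $\gamma=J_0(z)$. Let $C$ be the matrix of the map $v\mapsto(v\,\partial z)_1\,\mathbf u$. All three matrices have entries in $\mathbb Q[x]$, and property 1 holds. Finally,

$$\int CA^{m-1}\mathbf u\,d\delta=J_m(z)\,\mathbf u,$$

so property 2 follows from (4) applied to $z$. ∎

## C Proof of Theorem 4

Write $\mu=\mu(P_{\mathcal A})=1/2+\Delta$. By Theorem 3, $\kappa^{t+2}/4\le\Delta\le2^{-t-2}$.

*Upper bound.* After its first three instructions, $P_{\mathcal A}$ proceeds in rounds of bounded length. Each round terminates the program with probability at least $1/2$. So $\mathbb P[T>n]\le2^{2-n/K}$ for a constant $K$ independent of $\mathcal A$. Also $Z(P_{\mathcal A})\ge1/4$, and $\mathit{Coin}$ stops after two instructions. Theorem 1 therefore applies with $n=O(t)$.

*A witness approximates $h$.* Let $(f,U,L)$ be a witness of degree $D$, for any invariants and weight bounds. The bound $M$ for $P_{\mathcal A}$ is at least $1$, because some run has weight $1$.

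Put $V=U+f$. Let $V^*(s)$ be the expected output value of $f$ when $(P_{\mathcal A})_{res}$ starts in state $s$. From every reachable state the program terminates almost surely, and $V$ is bounded along its runs. By optional stopping, $\varepsilon=V-V^*$ is non-negative on reachable states. It is a supermartingale, since $V^*$ is a martingale.

Optional stopping for $L+f$, together with condition 3, gives

$$f(0)+\mu\big(f(1)-f(0)\big)=V^*(s_{in})\le V(s_{in})<\tfrac12\big(f(0)+f(1)\big).$$

Hence $f(1)<f(0)$, and in particular $D\ge1$. Scale the witness so that $f(0)-f(1)=1$. Then $\varepsilon(s_{in})<\Delta$.

From any reachable non-terminal state, the current pass ends in a restart with probability at least $1-1/M$. Optional stopping at the end of the pass shows that

$$\varepsilon'=\varepsilon-(1-1/M)\,\varepsilon(s_{in})$$

is non-negative on all such states.

After three steps no run has terminated, and the expectation of $\varepsilon'$ is at most $\varepsilon'(s_{in})<\Delta/M$. With probability $1/4$, the run is then at location $\ell_1$ of $G_1$. In that case its state $s_x$ has $x_1=x\sim\delta$, $x_2=1/2$, $b=0$ and $W=1$. Therefore

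$$\int\varepsilon'(s_x)\,d\delta(x)\le4\Delta/M.\tag{5}$$

From $s_x$, the pass outputs $1$ with probability $h(x)/M$, where $h=1/(2-e)$ is the function of Example 1. Otherwise it restarts. So

$$V^*(s_x)=V^*(s_{in})-(1-\mu)\,h(x)/M .$$

The function $x\mapsto V(s_x)$ is a polynomial of degree at most $D$. Thus

$$\varepsilon'(s_x)=\frac{1-\mu}M\big(h(x)-q(x)\big)$$

for a polynomial $q$ of degree at most $D$. Since $\varepsilon'(s_x)\ge0$ and $1-\mu\ge1/4$, inequality (5) yields

$$\int|h-q|\,d\delta\le16\Delta\le4\cdot2^{-t}.\tag{6}$$

*Approximating $h$ needs high degree.* Let $\nu\in(0,1]$ be the absolute value of the slope of $e$. Let $d_0>0$ be the minimum of the density of $\delta$ on $[\frac14,\frac34]$. Put $n=D+1$, and let $\nabla$ be the forward difference operator with step $1/(4n)$.

We have $\nabla^nq=0$, and $|h^{(n)}|\ge n!\,\nu^n2^{-n-1}$ on $[0,1]$. By the mean value theorem for differences and the inequality $n!\ge(n/3)^n$,

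$$|\nabla^n(h-q)(x)|\ge(4n)^{-n}\,n!\,\nu^n2^{-n-1}\ge\tfrac12(\nu/24)^n\qquad\text{for }x\in[\tfrac14,\tfrac12].$$

The absolute values of the coefficients of $\nabla^n$ sum to $2^n$. Integrating over $[\frac14,\frac12]$ therefore gives

$$\tfrac18(\nu/24)^n\le2^n\int_{1/4}^{3/4}|h-q|\,dx\le\frac{2^n}{d_0}\int|h-q|\,d\delta .$$

With (6), this shows

$$t\le(D+1)\log_2(48/\nu)+\log_2(32/d_0).$$

As $D\ge1$, we get $D\ge c_1t$ for a constant $c_1>0$.

*No computable bound.* A computable bound on the degree would give a computable bound on $t$. Exhaustive search would then decide whether $\mathcal A$ has an accepting path, contradicting Lemma 1. ∎

## D Proof of Theorem 5

*Reduction to integrals.* Let $P$ have one variable $x$. Call its sampling and return locations *cut points*. Let $Q(x)$ be the matrix, indexed by locations, whose rows hold the branching probabilities at branches, the likelihood $e(x)$ at scores, and zero at cut points.

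For $x\in[0,1]$, the matrix $Q(x)$ is dominated entrywise by the transition matrix of the location chain killed at returns. That matrix has spectral radius below $1$. So $G(x)=(I-Q(x))^{-1}=\sum_nQ(x)^n$ has entries in $\mathbb Q(x)$ with no poles on $[0,1]$.

Define a matrix $K$ indexed by cut points. Its rows at return locations are zero. For a sampling location $\ell$ with successor $\ell^+$, put $K_{\ell,\ell'}=\int G_{\ell^+,\ell'}\,d\delta$. The matrix $K$ is dominated by the killed chain observed at cut points, so it also has spectral radius below $1$.

Splitting runs at cut points gives

$$\mathbb E[W;\,b=a]=\sum_{\ell,\ell'}G_{\ell_{in},\ell}(1/2)\,\big((I-K)^{-1}\big)_{\ell,\ell'},$$

where $\ell$ ranges over cut points and $\ell'$ over the locations that return $a$. By Cramer's rule, two programs are equivalent exactly when a computable rational polynomial vanishes at the entries of their matrices $K$.

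*Evaluating the integrals.* If $\alpha\notin\mathbb N$, let $\alpha_0$ be its fractional part and let $\delta_0=\mathrm{Beta}(\alpha_0,1-\alpha_0)$. If $\alpha\in\mathbb N$, let $\delta_0$ be uniform. Since $\alpha+\beta\in\mathbb N$, the density of $\delta$ with respect to $\delta_0$ lies in $\mathbb Q[x]$.

By partial fractions, each entry of $K$ is a computable linear combination, with algebraic coefficients, of $1$ and of integrals

$$\int\frac{d\delta_0(x)}{(1-\zeta x)^{j}}=\frac1{(j-1)!}\,\frac{d^{\,j-1}}{d\zeta^{\,j-1}}\big(\zeta^{j-1}Y(\zeta)\big),\qquad Y(\zeta)=\int\frac{d\delta_0(x)}{1-\zeta x},$$

at non-zero algebraic points $\zeta\notin[1,\infty)$. Summing the moment series and continuing analytically gives

$$Y(\zeta)=(1-\zeta)^{-\alpha_0}\qquad\text{or}\qquad Y(\zeta)=-\frac{\log(1-\zeta)}{\zeta},$$

respectively, with principal branches.

*Deciding the identity.* In the first case, all entries of $K$ are computable algebraic numbers, and the identity is decidable.

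In the second case we must decide whether $F(\lambda_1,\dots,\lambda_s)=0$. Here $F$ is a polynomial with algebraic coefficients, and $\lambda_j=\log a_j$ for algebraic $a_j\ne0$. Each integer relation $\sum_jn_j\lambda_j=0$ is decidable: test whether $\prod_ja_j^{n_j}=1$, and if so, determine the multiple of $2\pi\mathrm i$ numerically. Run two searches in parallel:

1. Approximate $F(\lambda)$ until it is seen to be non-zero.
2. Enumerate the integer relations among the $\lambda_j$ until $F$ vanishes identically on the subspace that they define.

Either outcome gives the correct answer, and the first search stops if $F(\lambda)\neq0$.

Suppose that $F(\lambda)=0$. The second search eventually reaches the subspace defined by all integer relations. A maximal $\mathbb Q$-linearly independent subfamily of the $\lambda_j$ gives coordinates on this subspace. Schanuel's conjecture implies that $\mathbb Q$-linearly independent logarithms of algebraic numbers are algebraically independent. So $F$ vanishes identically on the subspace, and the second search stops.

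*The degree bound.* There are finitely many pairs of programs of a given size, and we can list the non-equivalent ones. For each, compute positive lower bounds on $\Delta$, $Z(P^1)$ and $Z(P^2)$, and then an $n$ as in Theorem 1. The largest resulting $n+1$ is the required bound. ∎
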